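# When Does RPA Decoding of Fixed-Order Reed-Muller Codes Attain the ML Error Exponent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations, the Recursive Projection-Aggregation (RPA) decoder for Reed-Muller codes comes close to maximum-likelihood (ML) decoding. We ask whether the two have the same error exponent when the order $r$ and the channel are fixed and the blocklength grows. For $r=2$ they do over every binary symmetric channel (BSC), already with one iteration. Over a BSC with sufficiently small Bhattacharyya parameter $Z$, they do for all $r\le\Lambda+\sqrt\Lambda/10$, where $\Lambda=\log_2(1/Z)$. Over any BSC, the single-iteration decoder falls short once $r\ge\Lambda+2\sqrt\Lambda+12$. Over every binary memoryless symmetric (BMS) channel whose log-likelihood ratio is integrable and takes more than one nonzero magnitude, RPA falls short for all $r\ge2$ and any number of iterations. For the Gaussian channel and $r=2$, the relative loss vanishes at both low and high signal-to-noise ratio.

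## I. Introduction

Reed-Muller (RM) codes achieve the capacity of BMS channels under optimal decoding [1]–[3]. It is therefore of interest to know how much is lost by decoding them efficiently. Nothing is lost at order one, where the Fast Hadamard Transform (FHT) performs ML decoding. For higher orders there are recursive decoders [4], whose error exponents were studied in [5].

The RPA decoder of Ye and Abbe [6] projects the received word onto many first-order codes, decodes these, and lets the results vote. Its main attraction is its empirical closeness to ML decoding. Rameshwar and Lalitha [7] bounded its error probability over the BSC. Fathollahi, Rameshwar and Lalitha [8] treated all BMS channels by identifying a projection with the polar transform $W\mapsto W^-$. The decoder corrects all patterns of fewer errors than half the minimum distance (see [9], [10]), and an approximate density evolution for a variant appears in [11].

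The bounds in [7], [8] ask that *every* projection be decoded correctly. Their exponents are thus those of the much noisier channel seen after projection, and they do not explain the observed closeness to ML decoding. We ask instead for the exponent of the decoder itself. To our knowledge, it had not been determined for any BSC and any $r\ge2$.

Our results (Theorems 1–3) rest on the following observation. The cheapest way to spoil one projection is to correlate the noise within its cosets, but this cannot be done in a positive fraction of all directions at once. Consequently, only product noise distributions matter. This is a mean-field principle in the spirit of nonlinear large deviations [12], [13]. We prove it by adapting the pinning technique of [14], [15] to affine flats; see [16] for a related use of sampling with Gowers norms.

## II. Notation and Preliminaries

### A. Notation

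Let $G=\mathbb F_2^m$. We write $\operatorname{avg}$ for a uniform average, $Q\phi$ for the integral of $\phi$ under a law $Q$, and $D$ for relative entropy in nats. Characters of $G$ are denoted by $\chi$, and $\hat g(\chi)=\operatorname{avg} g\chi$. Hyperplanes are affine. The symbol $o(1)$ refers to $m\to\infty$.

For $v=(v_1,\dots,v_j)\in G^j$, let $\partial_vf(z)=\prod_{\omega\in\{0,1\}^j}f(z+\sum_i\omega_iv_i)$. The Gowers norms are given by $\|f\|_{U^j}^{2^j}=\operatorname{avg}_{z,v}\partial_vf(z)$. For $|f|,|g|\le1$ and $j\le r-1$,

$$\operatorname{avg}_v\max_\chi\big|\operatorname{avg}_z\chi(z)(\partial_vf-\partial_vg)(z)\big|\le2^j\|f-g\|_{U^{r+1}}.\tag{1}$$

To see this, telescope the difference into $2^j$ products, and bound the largest Fourier coefficient of each by its $U^2$ norm. The average over $v$ of the fourth power of that norm is a Gowers inner product of order $j+2$ in which $f-g$ occurs four times. The Gowers–Cauchy–Schwarz inequality and monotonicity of the norms [17, Ch. 11] then give (1).

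### B. Reed-Muller Codes

The code $\mathrm{RM}(m,r)$ consists of the evaluations on $G$ of polynomials of degree at most $r$. Throughout, $r\ge2$ is fixed, and

$$n=2^m,\qquad d=2^{m-r},\qquad K=2^{r-1}.$$

The minimum distance is $d$, attained by indicators of flats of codimension $r$.

### C. BMS Channels and RPA Decoding

Fix a BMS channel $W$. Let $P$ be the law of its log-likelihood ratio (LLR) $L$ when $0$ is sent. We assume that $\mathbb E|L|<\infty$ and that $Z=\mathbb Ee^{-L/2}\in(0,1)$. By channel symmetry, the law $Q_*(\mathrm d\ell)=Z^{-1}e^{-\ell/2}P(\mathrm d\ell)$ is even, and $D(Q_*\|P)=\ln(1/Z)$. Put

$$a\boxplus b=\ln\frac{\cosh\frac{a+b}2}{\cosh\frac{a-b}2}=\sum_{k\text{ odd}}\frac2k\tanh^k\frac a2\,\tanh^k\frac b2.\tag{2}$$

This operation is associative, the series extends to several arguments, and $|a\boxplus b|\le|a|$.

At order one, RPA returns a codeword minimizing the sum of its input $L$ over the codeword's support. At higher orders, it repeats the following steps $N_{\max}$ times and then returns $\mathbb 1[L<0]$.

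1. For each $v\ne0$, form $L^{(v)}(\{z,z+v\})=L(z)\boxplus L(z+v)$ and decode it recursively to $\hat y^{(v)}$.
2. Replace $L(z)$ by $\operatorname{avg}_{v\ne0}(-1)^{\hat y^{(v)}(\{z,z+v\})}L(z+v)$.

Changing the signs of $L$ along a codeword commutes with these steps, up to tie-breaking. Our bounds are uniform over tie-breaking rules, so we assume that $\mathbf 0$ is sent.

The calls made in first iterations form a tree. A node at depth $j$ is specified by independent vectors $v_1,\dots,v_j$, with span $V$. Its input at a coset $T\in G/V$ is $\boxplus_{z\in T}L(z)$. A leaf has depth $r-1$ and $2d$ cosets of size $K$, and each of its hyperplanes contains $d$ cosets.

Let $\underline E$ and $\overline E$ be the lower and upper limits of $-d^{-1}\ln P_{\rm err}(\mathrm{RM}(m,r))$ under RPA decoding. For ML decoding the limit is

$$E_{\rm ML}=\ln(1/Z),$$

by the union bound over $e^{o(d)}$ codewords and the Chernoff exponent for two codewords at distance $d$. Thus $\overline E\le E_{\rm ML}$.

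For the BSC$(p)$ with $0<p<1/2$, write $\delta=1-2p=\tanh\theta$, so that $L=2\theta X$ with $X=\pm1$. Giving $X$ the mean $t=1-2q$ costs relative entropy $I(t):=D(q\|p)$. We have $I(0)=E_{\rm ML}=\ln\cosh\theta\le\theta$, and

$$I(t)\ge q\ln\frac q{ep},\qquad\min_t\{I(t)+\theta\lambda t\}=I(0)-\ln\cosh(\theta(1-\lambda)).\tag{3}$$

## III. Main Results

For $s>0$, define

$$E_s=\inf_{Q_1,Q_2}\big\{D(Q_1\|P)+D(Q_2\|P)+s\,\mathbb E_{Q_1\otimes Q_2}[L_1\boxplus L_2]\big\},\qquad E_*=\sup_{s>0}E_s,$$

where the infimum is over laws of finite relative entropy. The choice $(Q_*,P)$ shows that $E_*\le E_{\rm ML}$.

**Theorem 1.** *Let $r=2$ and $N_{\max}\ge1$, and suppose that $\mathbb Ee^{t|L|}<\infty$ for all $t$. Then $\underline E\ge E_*$. Moreover:*

*(a) Over every BSC, $E_*=E_{\rm ML}$, so that $P_{\rm err}=Z^{d+o(d)}$.*

*(b) Over the binary-input Gaussian channel with noise variance $\sigma^2$, $E_*/E_{\rm ML}\to1$ both as $\sigma\to0$ and as $\sigma\to\infty$.*

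**Theorem 2.** *Let $W$ be a BSC and let $\Lambda=\log_2(1/Z)$. There is an absolute constant $\Lambda_0$ such that the following hold.*

*(a) If $\Lambda\ge\Lambda_0$ and $r\le\Lambda+\sqrt\Lambda/10$, then $\underline E=\overline E=E_{\rm ML}$ for every $N_{\max}\ge1$.*

*(b) If $N_{\max}=1$ and $r\ge\Lambda+2\sqrt\Lambda+12$, then $\overline E<E_{\rm ML}$. For $N_{\max}=1$ we also have $\limsup_{r\to\infty}\overline E\le E_{\rm ML}/2$.*

**Theorem 3.** *Suppose that $\mathbb E|L|<\infty$ and that $|L|$ is not almost surely constant on $\{L\ne0\}$. Then $\overline E<E_{\rm ML}$ for every $r\ge2$ and every $N_{\max}\ge1$.*

In particular, among channels with an integrable LLR that is almost surely nonzero, RPA attains the ML exponent at order two exactly when the channel is equivalent to a BSC.

**Remark 1.** The estimates in [8] give the exponent $\ln(1/Z_1)$, where $Z_1$ is the Bhattacharyya parameter at a leaf. For $r=2$, this is what $E_{1/2}$ becomes when arbitrary joint laws replace product laws. Over the BSC it equals $-\frac12\ln(1-\delta^{2^r})$, whereas $E_{\rm ML}=-\frac12\ln(1-\delta^2)$. For small $\delta$, Theorem 1 therefore raises the exponent from about $\delta^4/2$ to about $\delta^2/2$, with no further iterations.

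**Remark 2.** Our $\Lambda_0$ is very large, and we have not optimized it. We do not know whether Theorem 2(b) survives further iterations. We also do not decide optimality for a BSC with added erasures, or for channels with non-integrable LLRs.

## IV. Helper Lemmas

### A. Safe Nodes

**Definition 1.** A leaf is *safe* if its input has a positive sum on every hyperplane. An internal node with input $L$, whose unsafe children lie in the set of directions $B$, is *safe* if

$$\sum_zL(z)>2\max_z\sum_{v\in B\cup\{0\}}|L(z+v)|.\tag{4}$$

Let $\mathcal U$ be the event that the root is unsafe.

**Lemma 4.** *A safe node returns $\mathbf 0$ for every $N_{\max}\ge1$. Hence $P_{\rm err}\le\mathbb P(\mathcal U)$.*

*Proof.* This is clear for leaves. At an internal node, safe children return $\mathbf 0$ by induction, so (4) makes the first aggregated vector strictly positive. A strictly positive vector has strictly positive projections. By a second induction on the order, it remains strictly positive in all later iterations. ∎

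Say that a node has *margin* $\eta$ if its expected input has average at least $\eta$. For a leaf, we require this on every hyperplane.

**Lemma 5.** *Let the $L(z)$ be independent, with laws from a fixed finite family of integrable laws. If a node and all its descendants have a fixed margin $\eta>0$, then the node is safe with probability $1-o(1)$, uniformly over nodes. For bounded laws, the probability is $1-e^{-\Omega(n)}$.*

*Proof.* The entries at any one node are independent, again with laws from a finite integrable family. Given a small $\varepsilon>0$, truncate them at a level $M$ such that each remainder has absolute mean at most $\varepsilon^2$. With probability at least $1-\varepsilon$, the average absolute remainder is at most $\varepsilon$. Hoeffding's inequality controls the truncated sums on all $O(n)$ hyperplanes. This settles the leaves.

At an internal node of length $N$, induction and Markov's inequality give $|B|=o(N)$ with high probability. The right side of (4) is then at most $2N(\varepsilon+M\,o(1))$, and the left side is at least $N\eta/2$. Now let $\varepsilon\to0$.

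For bounded laws, apply Hoeffding's inequality to all of the polynomially many descendants. ∎

### B. Reduction to Product Laws

**Lemma 6.** *Condition $L\sim P^{\otimes n}$ on an event $\mathcal U$ of positive probability. On an enlarged probability space there are random laws $(Q_z)_{z\in G}$ such that*

*(a) $\mathbb E\sum_zD(Q_z\|P)\le\ln(1/\mathbb P(\mathcal U))$;*

*(b) for every $\phi$ with $|\phi|\le1$, the function $\xi(z)=\phi(L(z))-Q_z\phi$ satisfies $\mathbb E\|\xi\|_{U^{r+1}}=o(1)$, uniformly in $\mathcal U$.*

*Proof.* Let $S$ contain each point of $G$ independently with probability $\varepsilon=1/m$, independently of $L$. For $z\notin S$, let $Q_z$ be the conditional law of $L(z)$ given $S$ and $L_S$. For $z\in S$, let $Q_z=P$. The conditioned law has relative entropy $\ln(1/\mathbb P(\mathcal U))$. Part (a) follows from the chain rule and superadditivity of relative entropy with respect to a product law.

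For (b), fix $z$. Let $F\cup\{z\}$ be a uniform $(r+1)$-flat through $z$, where $|F|=k=2^{r+1}-1$. Since $r+1$ random vectors are independent with probability $1-o(1)$, it suffices to show that $\mathbb E[\xi(z)\prod_{y\in F}\xi(y)]=o(1)$.

We may condition on $z\notin S$. For $R\subseteq G\setminus\{z\}$, put

$$\Psi(R)=\mathbb E\big[(\mathbb E[\phi(L(z))\mid L_R])^2\big]\in[0,1].$$

The product over $F$ is determined by $S$, $F$ and $L_{S\cup F}$. Conditioning on these and applying Cauchy–Schwarz bounds the absolute value of our expectation by

$$2^k\big(\mathbb E\Psi(S\cup F)-\mathbb E\Psi(S)\big)^{1/2}.$$

The law of $S\cup F$ has density $R\mapsto\varepsilon^{-k}\mathbb P(F\subseteq R)$ with respect to the law of $S$. If $F'$ is an independent copy of $F$, the second moment of this density is

$$\mathbb E\,\varepsilon^{-|F\cap F'|}\le1+\frac{m^kk^2}{n-1}=1+o(1).$$

The two laws are therefore $o(1)$ apart in total variation, which proves (b). ∎

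### C. Projections Along Restricted Directions

The next lemma says that repeated projection flattens a function up to a single character, even when the directions are restricted.

**Lemma 7.** *Let $v_1,\dots,v_{r-1}$ be random. Suppose that for $j\le r-2$, the law of $v_j$ given the past has density at most $3$ with respect to the uniform law. For $g:G\to\mathbb R$, put $\alpha=K\operatorname{avg}|g|$ and $\beta=K\operatorname{avg}g^2$. Let $R$ be the sum of $\hat g(\chi)^2$ over the nontrivial characters equal to $1$ on all $v_j$, with the largest term removed. Then, for every integer $k\ge0$,*

$$K^2\,\mathbb ER\le2^{k+2}\beta+8(3/4)^{k/2}\alpha^2.$$

*Proof.* If $k\ge r-1$, Parseval's identity gives $K^2R\le K\beta\le2^k\beta$. So let $k\le r-2$.

Let $\Gamma_j$ be the set of nontrivial characters equal to $1$ on $v_1,\dots,v_j$, and let $M_j=\sum_{\Gamma_j}\hat g^2$. The conditional density $\nu$ of $v_{j+1}$ satisfies $\sum_{\chi\ne1}\hat\nu(\chi)^2\le2$, and $|\hat g|\le\alpha/K$. Hence, for $j<r-2$,

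$$\mathbb E[M_{j+1}\mid\text{past}]=\sum_{\Gamma_j}\hat g^2\,\frac{1+\hat\nu}2\le\frac{M_j}2+\frac\alpha K\sqrt{\frac{M_j}2}.$$

It follows that $\sqrt{\mathbb EM_{j+1}}\le\sqrt{\mathbb EM_j/2}+\alpha/(2K)$. Iterating up to $j=r-2-k$ gives $K^2\mathbb EM_j\le2^{k+2}\beta+8\alpha^2$.

In each of the next $k$ steps, two distinct nontrivial characters both survive with probability at most $3/4$. Also, $R^2$ is at most the sum of $\hat g(\chi)^2\hat g(\chi')^2$ over ordered pairs $\chi\ne\chi'$ in $\Gamma_{r-2}$. Thus $\mathbb E[R\mid v_1,\dots,v_j]\le(3/4)^{k/2}M_j$, and the lemma follows. ∎

### D. Two Inequalities for the BSC

**Lemma 8.** *For all $a,b\in[-1,1]$, we have $I(a)+I(b)+(\theta/\delta)ab\ge I(0)$.*

*Proof.* Since $I'(t)=\operatorname{artanh}t-\theta$, the minimizing $a$ is $\phi(b)=\tanh(\theta(1-b/\delta))$. Let $\Phi(b)$ be the resulting difference of the two sides. Then $\Phi(0)=\Phi(\delta)=0$, and $\Phi'(b)$ has the sign of $b-F(b)$, where $F=\phi\circ\phi$. In particular, the minimum of $\Phi$ is at a fixed point of $F$.

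We count fixed points by the standard Schwarzian argument. The function $\tanh$ has Schwarzian derivative $-2$, and negativity is preserved under composition. For the increasing map $F$, this says that $(F')^{-1/2}$ is strictly convex. So $F'=1$ at most twice, and $F$ has at most three fixed points. These are $0$, $\delta$, and the fixed point $b_0\in(0,\delta)$ of $\phi$.

Finally, $F'(\delta)=\theta^2/\sinh^2\theta<1$. Hence $\Phi'<0$ on $(b_0,\delta)$, and $\Phi(b_0)>0$. ∎

Let $\psi(x)=x^2/2$ for $|x|\le1$ and $\psi(x)=|x|-1/2$ otherwise. Equivalently, $\psi(x)=\max_{|a|\le1}(ax-a^2/2)$. Put $\tau=\theta^{-130}$. Below, "large" means larger than an absolute constant.

**Lemma 9.** *Let $\theta$ be large, let $\delta^{-K}\le1+1/\theta$, and let $0\le\lambda\le1+1/\theta$. For $0\le h\le K$ and $q_1,\dots,q_h\in(\tau,1]$, put $t_i=1-2q_i$ and $u=\delta\prod_i(t_i/\delta)$. Then*

$$\sum_iI(t_i)+\theta\lambda u\ge I(0)-\psi(\theta(1-\lambda)).$$

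*Proof.* Order the $q_i$ decreasingly, and treat $h=0$ as $h=1$ with $t_1=\delta$. Put $x=\theta(1-\lambda)$, $b=\sum_{i\ge2}q_i$ and $\ell=\ln(e/\tau)=O(\ln\theta)$. By (3), $I(t_i)\ge(2\theta-\ell)q_i$ whenever $q_i>\tau$.

*Case $b\le\theta^{-1/4}$.* Here $u=\rho t_1$ with $1-2b\le\rho\le1$. Let $y=\theta\lambda(1-\rho)\in[0,(2\theta+2)b]$. Then $\sum_{i\ge2}I(t_i)\ge\max(0.9y,\,y-0.1)$. After minimizing over $t_1$ by (3), it remains to show that, for $s=x+y$,

$$\ln\cosh s\le\psi(x)+\max(0.9y,\,y-0.1).$$

If $|s|\ge2$, this follows from $\ln\cosh s\le|s|-0.67$ and $\psi(x)\ge|x|-1/2$.

If $|s|\le2$, let $a$ be the point of $[-0.9,0.9]$ nearest to $s$. Then $\psi(x)+0.9y\ge as-a^2/2$. For $|s|\le0.9$, this is $s^2/2\ge\ln\cosh s$. For $0.9\le|s|\le2$, use convexity and $\ln\cosh2<1.395$.

*Case $b>\theta^{-1/4}$.* Let $A=q_1+b$. If $A\ge2$, then $\sum_iI(t_i)\ge3\theta$ and $|\lambda u|\le2$, which suffices.

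Otherwise, let $N$ be a sum of independent Bernoulli$(q_i)$ variables. The odd and the even indices each carry mass at least $b/2$. Therefore $\mathbb P(N\ge2)\ge(1-e^{-b/2})^2\ge\theta^{-1/2}/5$. Since $\mathbb 1[N\text{ odd}]\le N-2\cdot\mathbb 1[N\ge2]$,

$$\prod_it_i\ge1-2A+\tfrac45\theta^{-1/2}.$$

Also $\theta\lambda u\ge\theta\prod_it_i-|x|-2$ and $\sum_iI(t_i)\ge2\theta A-2\ell$. The left side in the lemma is thus at least $\theta-|x|+\frac45\sqrt\theta-2\ell-2\ge I(0)-\psi(x)$. ∎

## V. Proofs of Main Results

### A. Proof of Theorem 1

Fix $s,\gamma>0$, and suppose that $\mathbb P(\mathcal U)\ge e^{-d(E_s-2\gamma)}$ for infinitely many $m$. By Lemma 4, it suffices to reach a contradiction. Condition on $\mathcal U$ and apply Lemma 6. By Markov's inequality, with probability at least $\gamma/E_s$,

$$\sum_zD(Q_z\|P)\le d(E_s-\gamma).\tag{5}$$

Let $\mu_v(z)$ be the mean of $L_1\boxplus L_2$ under $Q_z\otimes Q_{z+v}$. Sum the inequality defining $E_s$ over the $d$ disjoint pairs in a hyperplane of a leaf. Under (5), this shows that $\mu_v$ has average at least $\gamma/s$ on every hyperplane of every leaf.

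To compare $\mu_v$ with $L^{(v)}$, put

$$\rho_J(\ell)=|\ell|\,\mathbb 1[|\ell|>J]+\sum_{k>J,\ k\text{ odd}}\frac2k\tanh^{2k}\frac\ell2.$$

Then $\rho_J(\ell)\le2|\ell|$, and $\rho_J\to0$ pointwise. Apply the Gibbs inequality $Q\phi\le D(Q\|P)+\ln Pe^\phi$ to each $Q_z$, and its $n$-fold version to the conditioned law of $L$. For every $t>0$, both $\mathbb E\operatorname{avg}_zQ_z\rho_J$ and $\mathbb E\operatorname{avg}_z\rho_J(L(z))$ are then at most $(E_{\rm ML}+\ln Pe^{t\rho_J})/t$. By dominated convergence, they tend to $0$ as $J\to\infty$, uniformly in $m$.

The terms $k>J$ of (2) total at most $(\rho_J(a)+\rho_J(b))/2$ in absolute value. The terms $k\le J$ are handled by Lemma 6(b) and (1). Thus the largest difference between the hyperplane averages of $L^{(v)}$ and $\mu_v$ is $o(1)$, in expectation and on average over $v$. Outside an event of probability $o(1)$, (5) therefore implies that only $o(n)$ leaves are unsafe.

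Before conditioning, a Chernoff bound gives $\mathbb P(\operatorname{avg}L<E_{\rm ML})\le Z^{n/2}=Z^{2d}$. Since $\mathbb P(\mathcal U)\ge Z^d$, this event also has conditional probability $o(1)$. Fix $J$ so large that $\operatorname{avg}\rho_J(L)\le E_{\rm ML}/4$ fails with probability less than $\gamma/(2E_s)$.

With positive probability, all of these bounds hold together. At the root, the left side of (4) is then at least $nE_{\rm ML}$, and the right side is at most $nE_{\rm ML}/2+o(n)$. So the root is safe, contradicting the conditioning. Hence $\underline E\ge E_*$.

*Part (a).* Over the BSC, $L_1\boxplus L_2$ is a fixed positive multiple of $X_1X_2$. Lemma 8 thus gives $E_*\ge I(0)$.

*Part (b).* Here $E_{\rm ML}=1/(2\sigma^2)$ and $P=\mathcal N(2/\sigma^2,4/\sigma^2)$. The Gibbs inequality and the bound $Z(W^-)\le2Z$ from [18] give $E_{1/2}\ge\ln(1/Z(W^-))\ge E_{\rm ML}-\ln2$. This settles $\sigma\to0$.

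By (2), $a\boxplus b=\langle\Phi(a),\Phi(b)\rangle$, where $\Phi(a)=(\sqrt{2/k}\tanh^k(a/2))_{k\text{ odd}}$. The mixed derivative of $a\boxplus b$ is $\frac14(\operatorname{sech}^2\frac{a+b}2+\operatorname{sech}^2\frac{a-b}2)\le\frac12$. Integrating it over $[a,b]^2$ gives $\|\Phi(a)-\Phi(b)\|^2\le(a-b)^2/2$.

Put $\mu=P\Phi$ and $e_i=Q_i\Phi-\mu$. Talagrand's inequality [19] states that $W_2(Q,P)^2\le2\operatorname{Var}(P)D(Q\|P)$ for Gaussian $P$, where $W_2$ is the quadratic transportation distance. It gives $\|e_i\|^2\le4D(Q_i\|P)/\sigma^2$. Since

$$\|e_1\|^2+\|e_2\|^2+2\langle\mu+e_1,\mu+e_2\rangle=\|\mu+e_1+e_2\|^2+\|\mu\|^2,$$

we obtain $E_{\sigma^2/2}\ge\sigma^2\|\mu\|^2/4\ge\frac{\sigma^2}2(\mathbb E\tanh\frac L2)^2$. As $\sigma\to\infty$, we have $\mathbb E\tanh\frac L2\sim\sigma^{-2}$, which completes the proof. ∎

### B. Proof of Theorem 2(a)

The hypotheses say that $\theta$ is large, and they imply

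$$Kp\le e^{-\theta+\sqrt\theta/10}.\tag{6}$$

Suppose that the conclusion fails. By Lemmas 4 and 6 and Markov's inequality, there is $\gamma>0$ with the following property. For infinitely many $m$, there are a word $X\in\{\pm1\}^G$ with unsafe root and a function $f=1-2q:G\to[-1,1]$ such that

$$2K\operatorname{avg}I(f)\le I(0)-\gamma,\qquad\|X-f\|_{U^{r+1}}=o(1).\tag{7}$$

By convexity, (3) and (6), we have $K\operatorname{avg}q\le0.6$. Indeed, otherwise $2K\operatorname{avg}I(f)\ge1.2(\theta-\sqrt\theta/10-2)>\theta$.

**Step 1: light and heavy points.** Call $z$ *light* if $q(z)\le\tau$, and *heavy* otherwise. Let $g=\ln(\delta/f)$ at light points and $g=0$ at heavy points. Define $\alpha,\beta$ as in Lemma 7, and put $C=K\operatorname{avg}(I(f)\mathbb 1_{\rm light})\le\theta/2$.

At light points, $|g|\le3\tau$ and $(1-2\tau)|g|\le2|q-p|\le|g|$. Since $D(q\|p)\ge(q-p)^2/(2\max(p,q))$, we get $I(f)\ge g^2/(10(p+|g|))$ there. Together with Cauchy–Schwarz, these bounds give

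$$\alpha\le2,\qquad\beta\le40\tau C,\qquad\alpha^2\le10C(Kp+\alpha)\le30C.\tag{8}$$

**Step 2: an unsafe leaf with nearly flat light noise.** Call a node $v=(v_1,\dots,v_j)$ *regular* if all Fourier coefficients of $\partial_vX-\partial_vf$ have magnitude at most $\eta_m$. By (1) and (7), we can choose $\eta_m\to0$ so that a fraction $1-o(1)$ of the nodes at each depth is regular.

The input at a node is a positive multiple of $\partial_vX$. At a regular node of depth $j$,

$$\operatorname{avg}\partial_vX\ge1-2^{j+1}\operatorname{avg}q-o(1),$$

because $\prod(1-2q_i)\ge1-2\sum q_i$ for $q_i\in[0,1]$. If the node is unsafe, (4) shows that at least a fraction $1/2-0.6\cdot2^j/K-o(1)$ of the vectors in $G$ lead to unsafe children. This fraction exceeds $1/3$ for $j\le r-3$, and exceeds $1/6$ for $j=r-2$.

Descend from the root, choosing each vector uniformly among those that lead to unsafe children. If an irregular node is reached, choose all remaining vectors uniformly from $G$. The path has density at most $6^r$ with respect to the uniform law. Hence it ends at a regular unsafe leaf with probability $1-o(1)$.

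Apply Lemma 7 with $k=\lceil100\log_2\theta\rceil$. By (8), $K^2\mathbb ER\le\frac12\theta^{-20}C$. Some regular unsafe leaf therefore has $K^2R\le\theta^{-20}C$, and we fix it. For its cosets $T$, put $w(T)=\sum_{z\in T}g(z)$. For some nontrivial character $\chi$ of the leaf,

$$w=\bar w+\Delta,\qquad\bar w=w_0+w_1\chi,\qquad|w_0|,|w_1|\le\alpha,\qquad\operatorname{avg}\Delta^2\le\theta^{-20}C,\tag{9}$$

where $\Delta$ is orthogonal to $1$ and $\chi$. The values $w_\pm=w_0\pm w_1$ are the averages of $w$ on $\{\chi=\pm1\}$. So $w$ and $\bar w$ are both at least $K\ln\delta$, which is at least $-\theta^{-5}$ by (6).

Let $u(T)=\delta\prod(f(z)/\delta)$ and $c(T)=\sum I(f(z))$, both taken over the heavy points of $T$. Then $\prod_{z\in T}f(z)=\delta^{K-1}e^{-w(T)}u(T)$. Since the leaf is regular and unsafe, some hyperplane $H$ satisfies

$$\operatorname{avg}_He^{-w}u\le o(1).\tag{10}$$

We will show that

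$$\operatorname{avg}_Hc+2C\ge I(0)-o(1).\tag{11}$$

This contradicts (7), since the left side is at most $2K\operatorname{avg}I(f)$.

**Step 3: the case $\alpha\le\theta^{-3}$.** Apply Lemma 9 on each coset of $H$ with $\lambda=e^{-w}$, noting that $\psi(\theta(1-e^{-w}))\le\theta^2w^2$. By (8)–(10),

$$I(0)-\operatorname{avg}_Hc-o(1)\le2\theta^2\operatorname{avg}w^2\le2\theta^2(40\theta^{-3}+\theta^{-20})C\le2C.$$

This is (11).

**Step 4: the case $\alpha>\theta^{-3}$.** Now (8) gives $C\ge\theta^{-3}/20$. Since $\operatorname{avg}|\Delta|\le\theta^{-9}$ and $|u|\le2$, (10) yields

$$\operatorname{avg}_He^{-\bar w}u\le8\theta^{-9}+o(1).$$

If $\chi$ is constant on $H$, then $\bar w\le4$ is constant there. Lemma 9 with $\lambda=1$ gives $\operatorname{avg}_Hc\ge I(0)-8e^4\theta^{-8}-o(1)$, and (11) follows.

Otherwise, $\chi$ takes each sign on half of $H$. Lemma 9 with $\lambda=e^{-\bar w}$ gives

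$$\operatorname{avg}_Hc\ge I(0)-\tfrac12(\psi_++\psi_-)-8\theta^{-8}-o(1),\qquad\psi_\pm=\psi(\theta(1-e^{-w_\pm})).$$

Let $C_\pm$ be defined like $C$, with the average restricted to $\{\chi=\pm1\}$, so that $C_++C_-=2C$. We claim that

$$\psi_\pm\le2(1-\theta^{-2})C_\pm+\theta^{-8}.\tag{12}$$

This implies (11), because $2\theta^{-2}C\ge9\theta^{-8}$.

Write $x=w_\pm$. If $x\le\theta^{-5}$, then $\psi_\pm\le\theta^2x^2\le\theta^{-8}$. So let $\theta^{-5}<x\le4$. We first note that

$$\psi_\pm\le x(\theta-\sqrt\theta/6).\tag{13}$$

For $x\le\theta^{-1/2}$, this follows from $\psi(\theta x)\le\theta x-\frac12\min(\theta x,1)$. For larger $x$, it follows from $1-e^{-x}\le x-x^2/6$, valid on $[0,4]$.

Next, let $\tilde q$ equal $q$ at light points and $p$ at heavy points. Pointwise, $2\tilde q\ge(1-2\tau)g$. So the average of $K\tilde q$ on the relevant half of $G$ is at least $x'=(1-2\tau)x/2>Kp$. Convexity, (3) and (6) give

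$$C_\pm\ge x'\ln\frac{x'}{eKp}\ge x'\big(\theta-\sqrt\theta/10-6\ln\theta\big).$$

Comparing this with (13) proves (12), and hence Theorem 2(a). ∎

### C. Proof of Theorem 2(b)

Both converses use the following consequence of data processing. If RPA errs with probability $1-o(1)$ under a product law $\bigotimes_zQ_z$, then

$$\ln(1/P_{\rm err})\le(1+o(1))\Big(\sum_zD(Q_z\|P)+\ln2\Big).\tag{14}$$

Take subspaces $B\subset G_0\subset G$ with $|B|=d/2$ and $|G_0|=n/2$. Fix $0<\kappa<1$ and $\kappa^K<\rho<1$. Let the $X(z)$ be independent, with mean $-\rho\delta$ on $B$, mean $\delta$ on $G_0\setminus B$, and mean $\kappa\delta$ outside $G_0$.

At depth $j$, put $\nu=2^{j-r-1}$. Up to a positive factor, the expected input at each node is of one of three types:

- **Type I:** $-\rho$ on a subspace $B'\subset G_0$ of density $\nu$ in $G$, $1$ on $G_0\setminus B'$, and $\kappa^{2^j}$ outside $G_0$.
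- **Type II:** $-\rho$ on a subspace of density $\nu$, and $1$ elsewhere.
- **Type III:** strictly positive.

Indeed, the root has type I. The child of a type I node in direction $v$ has type I if $v\in G_0\setminus B'$, type II if $v\notin G_0$, and type III if $v\in B'$. Nodes of types II and III have children only of these two types. They have a positive margin, since $\nu\le1/4$ and $\rho<1$. By Lemmas 4 and 5, with high probability they all return $\mathbf 0$.

We claim that, with high probability, every type I node returns $1$ throughout $B'$. By Hoeffding's inequality, we may replace all the averages below by their expectations.

At a type I leaf, $\nu=1/4$. A hyperplane containing $B'$, other than $G_0$, has average $(\kappa^K-\rho)/2<0$. The whole space has positive average. A hyperplane not containing $B'$ either misses $B'$ or halves every coset of $B'$, so its average is positive too. Thus the support of the FHT output contains $B'$.

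At an internal type I node, induction shows that the aggregated value at any $z\in B'$ is a positive multiple of

$$\tfrac12\kappa^{2^j}-\rho\nu-(\tfrac12-\nu)+o(1).$$

By concavity, $1-\kappa^{2^j}\ge4\nu(1-\kappa^K)>4\nu(1-\rho)$. So this value is negative, which proves the claim. In particular, the root errs.

Set $\kappa=e^{-w/K}$, apply (14), and let $\rho\downarrow e^{-w}$. For every $w>0$,

$$\overline E\le\tfrac12I(-e^{-w}\delta)+K\,I(e^{-w/K}\delta).$$

For the first term, use convexity, $I(-\delta)=2\theta\delta$, and $\theta\delta-I(0)\le\min(\ln2,I(0))$. For the second, use $D(p+x\|p)\le x\ln(1+2x/p)$ for $0\le x\le1/2-p$, together with $1/p\le4/Z^2$. This gives

$$\overline E-I(0)\le e^{-w}\min(\ln2,I(0))-\frac{1-e^{-w}}2I(0)+\frac{\delta w}2\ln\big(1+8\delta w\,2^{2\Lambda-r}\big).\tag{15}$$

If $\Lambda\ge11$, take $w=2/\sqrt\Lambda$. The exponent $2\Lambda-r$ is at most $\Lambda-2\sqrt\Lambda-4$, which is nonnegative. So the logarithm in (15) is less than $(\Lambda-2\sqrt\Lambda)\ln2$. Since $I(0)=\Lambda\ln2$, the right side of (15), divided by $\ln2$, is less than

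$$1-\Big(w-\frac{w^2}2\Big)\frac\Lambda2+\frac w2(\Lambda-2\sqrt\Lambda)=0.$$

If $\Lambda<11$, then $r\ge2\Lambda+7$, and we take $w=2$. The right side is at most $-0.29\,I(0)+\delta^2/8$. This is negative because $I(0)\ge\delta^2/2$.

Finally, letting $r\to\infty$ and then $w\to\infty$ in (15) gives the last assertion. ∎

### D. Proof of Theorem 3

Let $L'$ be the $\boxplus$-sum of $K-1$ independent LLRs, and put $\phi(\ell)=\mathbb E[\ell\boxplus L']$. The variable $L'$ is itself the LLR of a BMS channel, and it is nonzero with positive probability. Hence

$$\phi(\ell)=\mathbb E\Big[\tanh\frac{|L'|}2\,(\ell\boxplus|L'|)\Big].$$

Since $\frac{\partial}{\partial\ell}(\ell\boxplus x)=\sinh x/(\cosh x+\cosh\ell)$, the odd function $\phi$ is strictly concave on $(0,\infty)$. Thus $\phi(\ell)/\ell$ is strictly decreasing in $|\ell|$.

By hypothesis, the functions $\ell$ and $\phi(\ell)$ are therefore linearly independent in $L^1(Q_*)$. Choose a bounded $h$ with $Q_*(h\ell)>0$ and $Q_*(h\phi)<0$. Subtracting a constant changes neither integral, so we may assume $Q_*h=0$. For small $\varepsilon>0$, the law $Q=(1+\varepsilon h)Q_*$ satisfies

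$$Q\phi<0,\qquad D(Q\|P)=E_{\rm ML}-\frac\varepsilon2Q_*(h\ell)+O(\varepsilon^2)<E_{\rm ML}.$$

Let $A$ be a subspace of size $d$. Draw the $L(z)$ independently, from $Q$ on $A$ and from $P$ elsewhere. Let $\tilde L$ be $L$ with its signs reversed on $A$. We check that every node has a positive margin for $\tilde L$.

At a node with span $V$, each coset that meets $A$ contains $|V\cap A|$ points of $A$. This number is either $1$ or even. For odd $k$, channel symmetry gives $P\tanh^k(\ell/2)>0$. By (2), the expected input at a coset is therefore:

- a positive constant, independent of $\varepsilon$, if the coset misses $A$;
- nonnegative, if the coset contains an even number of points of $A$;
- $O(\varepsilon)$, if it contains exactly one. At a leaf this value is $-Q\phi>0$.

At an internal node, at most a quarter of the cosets meet $A$, so the margin is positive for small $\varepsilon$. At a leaf with $V\cap A=\{0\}$, all expected inputs are positive. At any other leaf they are all nonnegative, and at most a quarter of the cosets meet $A$. The margin is positive there too.

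By Lemmas 4 and 5, RPA maps $\tilde L$ to $\mathbf 0$ with probability $1-o(1)$, for every $N_{\max}$. It then maps $L$ to the nonzero codeword $\mathbb 1_A$. By (14), $\overline E\le D(Q\|P)<E_{\rm ML}$. ∎

## References

[1] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke, "Reed-Muller codes achieve capacity on erasure channels," STOC, 2016.

[2] G. Reeves and H. D. Pfister, "Reed-Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity," *IEEE Trans. Inf. Theory*, vol. 70, no. 2.

[3] E. Abbe and C. Sandon, "A proof that Reed-Muller codes achieve Shannon capacity on symmetric channels," FOCS, 2023.

[4] I. Dumer, "Recursive decoding and its performance for low-rate Reed-Muller codes," *IEEE Trans. Inf. Theory*, 2004.

[5] M. Burnashev and I. Dumer, "Error exponents for recursive decoding of Reed-Muller codes on a binary-symmetric channel," *IEEE Trans. Inf. Theory*, 2006.

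[6] M. Ye and E. Abbe, "Recursive projection-aggregation decoding of Reed-Muller codes," *IEEE Trans. Inf. Theory*, 2020.

[7] V. A. Rameshwar and V. Lalitha, "An analysis of RPA decoding of Reed-Muller codes over the BSC," arXiv:2412.08129.

[8] D. Fathollahi, V. A. Rameshwar, and V. Lalitha, "On the error probability of RPA decoding of Reed-Muller codes over BMS channels," arXiv:2601.09581.

[9] B. Zhang, F. Chen, and Q. Huang, "Coset error pattern in projection-aggregation decoding," *IEEE Trans. Inf. Theory*, 2025.

[10] S. P. S. Rathore and N. Kashyap, "RPA decoding with few subspace projections for correcting structured error patterns in RM codes," arXiv:2610.16240.

[11] J. Li, M. Rübenacke, and W. J. Gross, "Density evolution of soft-decision collapsed projection-aggregation decoding for Reed-Muller codes over the BIAWGN channel," arXiv:2607.09602.

[12] S. Chatterjee and A. Dembo, "Nonlinear large deviations," *Adv. Math.*, 2016.

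[13] R. Eldan, "Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations," arXiv:1612.04346.

[14] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[15] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," SODA, 2012.

[16] T. Tao and T. Ziegler, "The inverse conjecture for the Gowers norm over finite fields via the correspondence principle," arXiv:0810.5527.

[17] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

[18] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, 2009.

[19] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.
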